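# Random-Edge Takes Θ(n^⌊(d−1)/2⌋) Steps in the Worst Case in Every Fixed Dimension d ≥ 5

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random-Edge is the pivoting rule for the simplex algorithm that follows a uniformly random improving edge. We determine its worst-case complexity, up to a constant factor, in every fixed dimension $d\ge5$. On linear programs with $d$ variables and $n$ constraints, the largest expected number of steps is $\Theta(n^{\lfloor (d-1)/2\rfloor})$, where the constants depend on $d$. The lower bound holds for actual linear programs. The upper bound holds for all *Acyclic Unique Sink Orientations* (AUSOs) of simple polytopes. A $d$-polytope with $n$ facets can have $\Theta(n^{\lfloor d/2\rfloor})$ vertices, so the behavior of Random-Edge depends on the parity of $d$. For odd $d\ge5$ it is, up to a constant factor, as slow as a pivoting rule can be. For even $d\ge6$ it saves a factor of order $n$, and no more.

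**Keywords and phrases** Linear programming, simplex algorithm, Random-Edge, fixed dimension, Upper Bound Theorem

## 1 Introduction

**The simplex algorithm in fixed dimension.** We consider linear programs (LPs) whose feasible region is a simple $d$-dimensional polytope with at most $n$ facets, and whose objective function takes distinct values on the vertices. The simplex algorithm walks along improving edges, selected by a *pivoting rule*, until it reaches the optimum. Unless stated otherwise, $d$ is fixed and asymptotic notation hides factors that depend on $d$.

By the Upper Bound Theorem (McMullen [14]), the polytope has $O(n^{\lfloor d/2\rfloor})$ vertices. This bounds the number of steps of every pivoting rule. Several deterministic rules, among them the greatest increase and shadow vertex rules, attain the bound. The examples descend from those of Klee and Minty [10] and were unified by Amenta and Ziegler [1].

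**Randomized pivoting rules.** Kalai [9] and Matoušek, Sharir and Welzl [12] showed that randomization leads to subexponential bounds. In particular, a rule of Kalai needs only $n^{O(\sqrt d)}$ expected steps. The simplest randomized rule, Random-Edge, has been much harder to analyze.

The published superpolynomial lower bounds for Random-Edge let the dimension grow with $n$. Matoušek and Szabó [13] constructed Acyclic Unique Sink Orientations (AUSOs), an abstraction of LPs, on which it needs $2^{\Omega(d^{1/3})}$ steps. The underlying polytope is the $d$-cube. Hansen and Zwick [6] improved this bound to $2^{\Omega(\sqrt{d\log d})}$. Friedmann, Hansen and Zwick [2] obtained a $2^{\tilde\Omega(n^{1/4})}$ bound for actual LPs. In the other direction, Gärtner and Kaibel [3] proved an upper bound of $13N/\sqrt d$ for polytopes with $N$ vertices. In fixed dimension this saves only a constant factor.

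For $d=3$, Kaibel, Mechtel, Sharir and Ziegler [7] showed that the worst case lies asymptotically between $1.3473n$ and $1.4943n$. Gillmann [5] proved an $O(n)$ bound for dual cyclic 4-polytopes, although these have quadratically many vertices. The opposite regime, in which $n-d$ is fixed, was studied by Gärtner et al. [4] and by Milatz [15]. To our knowledge, no published result excludes a bound of the form $f(d)\cdot n$ for Random-Edge, and none improves on the exponent $\lfloor d/2\rfloor$ for general polytopes.

**Our results.** Let $\mathrm{RE}(d,n)$ be the largest expected number of steps of Random-Edge, over all LPs as above and all starting vertices.

▶ **Theorem 1.** *For every fixed $d\ge5$ we have $\mathrm{RE}(d,n)=\Theta(n^{\lfloor (d-1)/2\rfloor})$. The same holds if the maximum is taken over all AUSOs of simple $d$-polytopes with at most $n$ facets.*

Thus Random-Edge is quadratic in dimensions 5 and 6, cubic in dimensions 7 and 8, and so on. Theorem 1 follows from the Upper Bound Theorem and the next two theorems.

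▶ **Theorem 2.** *For every fixed $r\ge2$, both $\mathrm{RE}(2r+1,n)$ and $\mathrm{RE}(2r+2,n)$ are $\Omega(n^r)$.*

▶ **Theorem 3.** *For every even $d\ge6$ there is a constant $C_d$ with the following property. On every AUSO of a simple $d$-polytope, and from every starting vertex, the expected number of steps of* Random-Edge *is at most $C_d$ times the number of vertices whose outdegree is not $d/2$. If there are $n$ facets, this is $O(n^{d/2-1})$.*

**Techniques.** Our LPs consist of $r$ *registers*, of two variables each, that share one more variable, the *clock*. Each register is a planar convex subdivision in which the walk climbs upwards. A recursive step repeats one register $M$ times, and uses the clock to reset the other registers between repetitions. This multiplies the running time by almost $M$, while the other registers hardly grow.

The plan of forcing Random-Edge to solve a smaller instance repeatedly is that of [13, 6]. From these papers we also take the idea of ending a stage as soon as *any one* of several components finishes. Here it makes a reset succeed regardless of errors at lower levels of the recursion, which is why we lose no logarithmic factors. Long chains of forced steps were used as delays in [2]. The registers and the reset mechanism are new.

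For the upper bound we view Random-Edge as a flow, as in [7]. In even dimension, all but $O(n^{d/2-1})$ vertices have equal indegree and outdegree, and such vertices can only spread the flow out. An isoperimetric inequality shows that they do so at a steady rate, while each remaining vertex undoes only a bounded amount of spreading. The use of isoperimetry to bound random walks is classical (see Varopoulos [16]). We need a version for acyclic graphs, which we prove directly.

**Organization of paper.** Section 2 recalls two standard facts. Section 3 introduces registers and their LPs. Section 4 describes the recursive construction and proves Theorem 2, relying on an analysis of resets given in Section 5. Section 6, which is independent of Sections 3–5, proves Theorem 3. Section 7 lists open problems.

## 2 Acyclic Unique Sink Orientations of Simple Polytopes

A vertex of a simple $d$-polytope lies on $d$ facets and $d$ edges. Each of these edges leaves exactly one of the $d$ facets.

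▶ **Definition 4** (AUSOs). An orientation of the graph of a simple polytope is an *AUSO* if it has no directed cycle and every nonempty face has exactly one sink.

Directing each edge of an LP towards its better endpoint gives an AUSO. On an AUSO, Random-Edge follows a uniformly random outgoing edge until it reaches the sink. For a vertex $v$, let $\Gamma(v)$ be the set of facets that are left by the outgoing edges of $v$.

▶ **Lemma 5** ([14, 8]). *In an AUSO of a simple $d$-polytope with $n$ facets, the sets $\Gamma(v)$ are distinct, and at most $\binom{n}{\min\{j,d-j\}}$ vertices have outdegree $j$.*

**Proof.** The vertex $v$ is the sink of the face $\bigcap\Gamma(v)$, so it is determined by $\Gamma(v)$. Hence the number $h_j$ of vertices of outdegree $j$ is at most $\binom nj$. Counting faces by their sinks, the number of $m$-dimensional faces is $\sum_j\binom{d-j}{m}h_j$. These equations determine the $h_j$, which are therefore the same for all AUSOs of the polytope. Comparing a linear objective function with its negative gives $h_j=h_{d-j}$. ◀

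We also need a simple tail bound.

▶ **Lemma 6** (Races). *Suppose that some steps of a random process are marked, each with either A or B. Suppose that, conditioned on the past and on the next step being marked, the mark is A with probability at least $1/2$. Then, for every integer $b\ge1$, the probability that at some time there have been $3b$ marks B and fewer than $b$ marks A is at most $e^{-b/2}$.*

**Proof.** If the sequence of marks ends, extend it by fair coin tosses. In the stated event, at most $b$ of the first $4b$ marks are A. By the Azuma–Hoeffding inequality this has probability at most $e^{-2b^2/(4b)}$. ◀

## 3 Random-Edge on Systems of Registers

We work in a plane with coordinates $(y,x)$. We refer to increasing $y$ as moving *forward*, and to increasing $x$ as moving *up*. The *slope* of a segment is $dx/dy$.

▶ **Definition 7** (Registers). A *register* on $[0,Y]$ is a function $g(y,x)$ given as the maximum of finitely many, and at least two, affine functions, called *pieces*. The pieces have distinct $x$-coefficients. In the strip $0\le y\le Y$, at most three pieces attain the maximum at any point. The points of the strip where three do so are called *junctions*. There must be finitely many junctions, none of them with $y\in\{0,Y\}$. The *size* of $g$ is the number of its pieces.

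The points of the strip where exactly two pieces attain the maximum form segments of finite slope, called *tracks*. Three tracks meet at each junction. Two of them extend forward and one backward, or vice versa. The simplest register is $\max\{0,x-sy\}$, which has a single track. We call it a *line* of slope $s$.

As there is no junction at $y=Y$, a register on $[0,Y]$ is also a register on $[0,Y']$, with no additional junctions, if $Y'>Y$ is close enough to $Y$.

▶ **Definition 8** (Systems). A *system* $\mathcal S=(Y;g_1,\dots,g_r)$ consists of $r\ge2$ registers on $[0,Y]$, such that junctions of different registers have different $y$-coordinates. Its LP has the $2r+1$ variables $y,x_1,t_1,\dots,x_r,t_r$ and is

$$\max\ \sum_{i=1}^r x_i-\varepsilon y\qquad\text{s.t.}\qquad 0\le y\le Y,\quad -X\le x_i\le X,\quad g_i(y,x_i)\le t_i\le Z .$$

Here $X$ exceeds $|x|$ on all tracks, $Z$ exceeds all values of the $g_i$ on $[0,Y]\times[-X,X]$, and $\varepsilon>0$ is smaller than every positive sum of $r$ track slopes.

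The condition $g_i\le t_i$ stands for one linear constraint per piece. The number of constraints is therefore $3r+2$ plus the total size of the registers.

The feasible region is a simple polytope. Indeed, at most two constraints involving $x_i$ or $t_i$ are tight at a feasible point, unless $(y,x_i)$ is a junction, in which case at most three are. At most one register is at a junction, and none is when $y\in\{0,Y\}$. So at most $2r+1$ constraints are tight.

A *state* is a vertex with $y<Y$ at which, for every $i$, the point $(y,x_i)$ lies on a track or a junction of $g_i$, and $t_i=g_i(y,x_i)$. In a state, either $y=0$ or exactly one register is at a junction.

▶ **Lemma 9.** *The improving edges at a state are the following.*

1. *Every register that is not at a junction has one improving edge, a* climb. *It moves the register up to its next track, or to $x_i=X$ if there is none. It changes neither $y$ nor the other registers.*
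2. *In a* clock move, *all registers move along tracks until one of them reaches a junction or $y$ reaches $0$ or $Y$. There is one such edge if $y=0$. Otherwise there are three, one for each track at the current junction. A forward clock move is improving if and only if the slopes of its $r$ tracks have a positive sum. A backward clock move is improving if and only if they do not.*

**Proof.** An edge is obtained by relaxing one tight constraint. The value of $y$ is fixed either by $y\ge0$ or by the three pieces of a junction. Given $y$, each register not at a junction is fixed by the two pieces of its track. Relaxing one of these two pieces moves that register up or down, and only the former is improving. Relaxing a constraint that fixes $y$ gives a clock move. Along it, the derivative of the objective with respect to $y$ is the sum of the slopes minus $\varepsilon$. ◀

The objective is not constant on any edge at a state. We may thus perturb it so that it takes distinct values on all vertices, without affecting Lemma 9.

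We say that the walk *leaves* the system when it reaches a vertex that is not a state. This happens when a register climbs off its top track or when $y$ reaches $Y$. As $r\ge2$, every state has a climb, so the walk eventually leaves. Until then, its behavior depends only on the tracks, and is unchanged if a register is translated up or down.

We build registers using four operations. The first is *stacking*. Let $g$ and $g'$ be registers on $[0,Y]$, and translate $g'$ so that all its tracks lie above all tracks of $g$. In the strip, $g+g'$ is the maximum of the functions $\ell+\ell'_{\min}$ and $\ell_{\max}+\ell'$. Here $\ell$ and $\ell'$ range over the pieces of $g$ and $g'$, and the subscripts refer to the smallest and largest $x$-coefficients. These functions define a register whose tracks are those of $g$ together with those of $g'$. Its size is the sum of the two sizes minus one.

▶ **Lemma 10.** *Let $g$ be a register on $[0,Y]$, and let $I$ be an open interval with closure in $(0,Y)$. Suppose that $g$ has no junction with $y\ge\inf I$. Call the tracks that reach $y=Y$* live. *For every $\sigma>0$, each of the following changes can be made by adding one piece. All new junctions have $y\in I$, and the tracks are otherwise unchanged.*

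- **Roof.** *A path of tracks with slopes at most $-\sigma$ runs from $y=0$ to $y=Y$. Before $I$ it lies above all other tracks. Within $I$ it meets the live tracks from top to bottom, and each of them ends there.*
- **Split.** *A chosen live track branches into two tracks, both reaching $y=Y$.*
- **Ramp.** *The lowest live track branches in two. The lower branch is a single track. The upper branch, called the ramp, is a path of tracks with slopes at least $\sigma$. Within $I$ it meets the other live tracks from bottom to top, and each of them ends there. Both branches reach $y=Y$.*

**Proof.** Fix $y^*\in I$. For a roof, add the piece $\alpha x+\kappa(y-y^*)$, where $\alpha$ exceeds all $x$-coefficients of $g$. It exceeds $g$ exactly above a piecewise linear curve. As $\kappa\to\infty$, all slopes of this curve tend to $-\infty$. For large $\kappa$ the curve lies above all tracks when $y\le\inf I$, lies below them when $y\ge\sup I$, and crosses each live track once.

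For the other two operations, let $\ell,\ell'$ be the pieces of the track in question. Add the piece $\theta\ell+(1-\theta)\ell'+\kappa(y-y^*)$, where $\kappa>0$ and $\theta\in(0,1)$ gives a new $x$-coefficient. It is smaller than $g$ for $y<y^*$. For $y>y^*$ it exceeds $\max\{\ell,\ell'\}$ on a wedge around the track. If $\kappa$ is small, the wedge meets no other track, and we get a split.

If the track is the lowest one, the lower boundary of the wedge meets no other track for any $\kappa$. The slopes of the upper boundary of the region where the new piece exceeds $g$ tend to $+\infty$ with $\kappa$. A large $\kappa$ therefore gives a ramp. ◀

## 4 The Lower Bound

For a system $\mathcal S$, let $\tau(\mathcal S)$ be the number of distinct $y$-coordinates of junctions plus the total number of tracks that reach $y=Y$. This parameter controls the time needed for a reset. It will be much smaller than the sizes of the registers.

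The following construction repeats one register, the *driver*. The other registers are called *passive*. When any register finishes its work, it climbs onto a *lid* of steep tracks, which sends the clock forward. The passive registers then slide down their roofs and wait on *shelves*. The roof of the driver turns the clock around. On the way back, the passive registers land below their original tracks, and the driver approaches its next copy.

▶ **Definition 11** (Repetition). Let $\mathcal S=(Y;g_1,\dots,g_r)$ be a system, and let $K\ge\tau(\mathcal S)$ and $2\le M\le K$ be integers. We describe the *$M$-fold repetition* $\mathcal S'$ of $\mathcal S$ with parameter $K$ and driver $1$. Other drivers are handled by renumbering. Put

$$b_s=8^sK,\qquad \Lambda=4b_{2r}.$$

Extend $\mathcal S$ to some $[0,Y']$, with $Y'>Y$, without creating junctions. Call its tracks and junctions *old*. Choose $\sigma_0>0$ larger than $r$ times the largest absolute slope of an old track. Choose disjoint open intervals $I_1<I_2<\dots<I_{r+1}$ with closures in $(Y,Y')$.

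The passive register $i$, for $2\le i\le r$, is built as follows.

1. Stack, from bottom to top:
   - $K$ *landing lines* of slope $-\sigma_0$;
   - a stack of $\Lambda$ lines of slope $-\sigma_0$ that has been given a roof of its own in the first third of $I_i$, with slopes at most $-\sigma_0$;
   - the register $g_i$;
   - a *lid* of $3b_{i-1}$ lines of slope $\sigma_0$.
2. Add a roof in the second third of $I_i$. This is the *main roof*. Only one track continues beyond its last junction.
3. In the last third of $I_i$, split the top live track $\Lambda$ times in succession. The resulting live tracks are the *shelves* $1,\dots,\Lambda+1$, numbered from the bottom. For $h\le\Lambda$, shelf $h$ is the lower branch of the $h$-th split.

Now choose $\sigma_1$ larger than $r$ times the largest absolute slope in the new passive registers. In particular, $\sigma_1>\sigma_0$. A *unit* is built as follows.

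1. Stack a line of slope $-\sigma_0$, the *guard*, below $g_1$. Add a ramp in $I_1$ with slopes at least $\sigma_1$.
2. Stack $\Lambda$ *return lines* of slope $-\sigma_1$ below the result, and a *lid* of $3b_r$ lines of slope $\sigma_1$ above it.
3. Add a roof in $I_{r+1}$ with slopes at most $-\sigma_1$.

The driver of $\mathcal S'$ is a stack of $M$ identical units, numbered $1,\dots,M$ from the bottom.

The new junctions of different registers lie in different intervals, so $\mathcal S'$ is a system on $[0,Y']$.

For $y\le Y$ there are no new junctions, and no new track runs between the old tracks of a copy of $g_i$. Let *copy $c$* of $\mathcal S$ be the set of states of $\mathcal S'$ with $y<Y$ in which every register is on an old track or junction and the driver is in unit $c$. By Lemma 9, a walk started in copy $c$ behaves exactly like a walk in $\mathcal S$ until it leaves the copy.

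The *runway* of a copy of $g_i$ consists of the tracks at $y=0$ that lie below this copy and above every lower lid. A runway has at most $2\Lambda$ tracks, all with slopes at most $-\sigma_0$. In a passive register, and in unit 1 of the driver, the runway begins with the lowest track of the register.

▶ **Lemma 12.** *Let $\gamma=20r\cdot8^{2r}$. Then $\tau(\mathcal S')\le\gamma K$. A register of size $z$ in $\mathcal S$ has size at most $z+4\Lambda$ in $\mathcal S'$ if it is passive, and at most $M(z+4\Lambda)$ if it is the driver.*

**Proof.** Each line, roof, split and ramp adds one piece, which gives the bounds on the sizes.

A passive register has $\Lambda$ junctions on its first roof, at most $2K+1+3b_{i-1}\le\Lambda$ on its main roof, and $\Lambda$ splits. It has $\Lambda+1$ tracks that reach $Y'$. It thus adds at most $5\Lambda$ to $\tau(\mathcal S')$.

The units are translates of each other, so their junctions have the same $y$-coordinates. A unit has at most $K+1$ junctions on its ramp and $\Lambda+2+3b_r$ on its roof. Each unit has one track that reaches $Y'$, giving $M\le K$ in all. Together with the at most $K$ old coordinates, this is again at most $5\Lambda$. Hence $\tau(\mathcal S')\le5r\Lambda=\gamma K$. ◀

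The next lemma, proved in Section 5, is the heart of the lower bound. Note that it makes no assumption about the behavior of the walk inside $\mathcal S$.

▶ **Lemma 13** (Reset). *Let $c<M$, and start* Random-Edge *at any state of copy $c$. With probability at least $1-4r^22^{-K}$ it reaches, without leaving $\mathcal S'$, a state with $y=0$ in which every passive register is on its runway and the driver is on the runway of unit $c+1$.*

We now iterate the construction in $p$ *rounds*. In each round, every register serves as the driver once. Let $m_u=2^u$ for $1\le u<p$, and let $m_p$ be any integer with $2^p\le m_p\le2^{2p+1}$. Put $m=m_1m_2\cdots m_p$.

Let $\mathcal S_0$ consist of $r$ lines of slope $0$ on $[0,1]$. For $j=(u-1)r+i$, where $1\le u\le p$ and $1\le i\le r$, let $\mathcal S_j$ be the $M_j$-fold repetition of $\mathcal S_{j-1}$ with driver $i$ and parameter $K_j$, where

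$$M_j=m_u,\qquad K_j=\gamma^j .$$

This is allowed, as $M_j\le8^u\le K_j$, and $\tau(\mathcal S_{j-1})\le K_j$ by Lemma 12 and induction. Let $\Lambda_j$ be the value of $\Lambda$ at level $j$, and note that $\Lambda_j\le\gamma^{j+1}$. For $j\ge1$, call a state of $\mathcal S_j$ *initial* if it lies in copy 1 of $\mathcal S_{j-1}$.

▶ **Lemma 14.** *There is a $j_0\ge2$, depending only on $r$, such that the following holds for $j_0\le j\le rp$ and $c<M_j$. From any state of copy $c$ of $\mathcal S_{j-1}$ in $\mathcal S_j$, with probability at least $1-5r^22^{-K_j}$,* Random-Edge *reaches an initial state of copy $c+1$ without leaving $\mathcal S_j$.*

**Proof.** A repetition multiplies the number of tracks of the driver at $y=0$ by at least $M$, and does not decrease this number for the other registers. So each register of $\mathcal S_{j-2}$ has at least $2^{u(u+1)/2}$ tracks at $y=0$, where $u=\lfloor (j-2)/r\rfloor$. Choose $j_0$ so that this is at least $12\gamma^{j+1}\ge12\Lambda_j$ for all $j\ge j_0$.

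Suppose that the reset of Lemma 13 succeeds. Then $y=0$, and each register is on a runway of level $j$. Directly above it lies a runway of level $j-1$. Directly above that lies the register's part of the *target*, by which we mean the first copy of $\mathcal S_{j-2}$ within copy $c+1$ of $\mathcal S_{j-1}$. The two runways together have at most $4\Lambda_j$ tracks. Their slopes are negative, and exceed in absolute value $r$ times the absolute value of any slope of $\mathcal S_{j-2}$.

As long as some register is below the target and none is above it, the sum of the slopes is therefore negative. During this time each step is a climb of a uniformly random register. For one register to pass the target while another is still below it, the first must climb $12\Lambda_j$ times while the second climbs fewer than $4\Lambda_j$ times. By Lemma 6, this happens for some pair of registers with probability at most $r^2e^{-2\Lambda_j}\le r^22^{-K_j}$. Otherwise all registers are at some moment in the target together, as required. ◀

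**Proof of Theorem 2.** Let $T_j$ be the minimum, over the initial states of $\mathcal S_j$, of the expected number of steps until the walk leaves $\mathcal S_j$. Clearly $T_j\ge1$.

Let $j\ge j_0$, and start at an initial state of $\mathcal S_j$. For each $c=2,\dots,M_j$, Lemma 14 shows that the walk reaches an initial state of copy $c$, without leaving $\mathcal S_j$, with probability at least $1-5r^2M_j2^{-K_j}$. By the Markov property, it then makes at least $T_{j-1}$ expected steps from states of that copy before leaving it. The copies are disjoint and $M_j\le K_j$, so

$$T_j\ \ge\ M_j\Big(1-\frac1{M_j}\Big)\big(1-5r^2K_j2^{-K_j}\big)\,T_{j-1}.$$

The numbers $1/M_j$ and $5r^2K_j2^{-K_j}$ are at most $1/2$, and their sums over $j$ are bounded in terms of $r$. So is $\prod_{j<j_0}M_j$. Hence

$$T_{rp}=\Omega\Big(\prod_{j=1}^{rp}M_j\Big)=\Omega(m^r).$$

Next, let $z_u$ be the largest size of a register after $u$ rounds. We have $z_0=2$, and Lemma 12 gives $z_u\le m_u(z_{u-1}+4r\Lambda_{ru})$. Thus

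$$\frac{z_p}{m}\ \le\ 2+\sum_{u\ge1}\frac{4r\gamma^{ru+1}}{2^{u(u-1)/2}}\ =\ O(1).$$

The LP of $\mathcal S_{rp}$ therefore has $O(m)$ constraints.

Given a large integer $m^*$, let $p$ be maximal with $2^{p(p+1)/2}\le m^*$, and put $m_p=\lfloor m^*/2^{p(p-1)/2}\rfloor$. This is an admissible value of $m_p$, and $m^*/2\le m\le m^*$. Taking $m^*$ to be a small constant times $n$ proves $\mathrm{RE}(2r+1,n)=\Omega(n^r)$.

For dimension $2r+2$, add a variable that is constrained to lie in $[0,1]$, give it a generic positive objective coefficient, and start with it at $1$. The walk is unchanged. ◀

## 5 Analysis of a Reset

In this section we prove Lemma 13.

**The trigger.** Call a state a *trigger* if some register is on a lid or $y>\sup I_1$. Before the first trigger, every passive register is on an old track or junction. The driver is in unit $c$, either on an old track or junction, or at a junction where an old track ends on the ramp.

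To see this, note that a climb from an old track leads to an old track or to the lowest line of the lid. Also, a backward move along the ramp is never improving, because the ramp has slopes at least $\sigma_1$. So the driver cannot reach the guard.

It follows that the walk reaches a trigger before it leaves $\mathcal S'$. At the first trigger, no register is above the lowest line of its lid. If this trigger has $y>\sup I_1$, then the driver is on the last track of the ramp, and register 2 has just arrived at its main roof. From now on, we count all moves from the first trigger.

**Bad events.** We follow the walk until it first leaves $\mathcal S'$ or reaches a state with no improving clock move. During this period, the following events are *bad*.

1. For some $1\le s\le2r$, some register makes $3b_s$ climbs while fewer than $b_s$ clock moves have been made.
2. On its first forward passage through $I_i$, a passive register $i$ takes the upper branch at each of the first $K$ splits.
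3. On its first backward passage through $I_i$, a passive register $i$ stays on the main roof at each of the $K$ lowest junctions of this roof.

In every step of this period there is at least one improving clock move, and a given register has at most one climb. By Lemma 6, the first event has probability at most $2r^2e^{-4K}$. We will see that, as long as no bad event has occurred, each choice in the other two events is between two improving clock moves. These are equally likely. So the probability that some bad event occurs before the reset is complete is at most

$$2r^2e^{-4K}+2r2^{-K}\le4r^22^{-K}.$$

**The stages.** Assume that no bad event occurs. We show that the walk goes through the $2r$ stages described below, and that stages $1,\dots,s$ together contain at most $b_s$ clock moves. Each nonempty stage ends with a clock move. So, as long as the description holds, every register has made fewer than $3b_s$ climbs at all times during stage $s$. This in turn gives the following facts, which keep the description valid for the next step.

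- During a stage $s\le r$, neither the driver nor a passive register $i>s$ climbs beyond its lid, since these lids have at least $3b_s$ lines.
- A register that arrives on one of the lowest $K$ shelves does not climb beyond shelf $K+3b_{2r}\le\Lambda$.
- A register that arrives on a landing line does not climb beyond the tracks of its runway.
- After the driver arrives on the first track of its roof, it does not climb beyond the $\Lambda$ return lines of unit $c+1$, which lie directly above that track.

Note also that in a state with $y\in I_i$, where $2\le i\le r$, register $i$ is at a junction and so cannot climb. The same holds for the driver when $y\in I_1\cup I_{r+1}$.

*Stage 1: leaving the copy.* This stage lasts while $y\le\sup I_1$, and may be empty. Some register is on a lid. Every track available for a clock move is either old or has slope at least $\sigma_0$. All sums of slopes are thus positive, and the clock moves only forward. A clock move starts at $y=0$, at an old junction, or at a junction of the ramp with an old track. There are therefore at most $1+\tau(\mathcal S)\le b_1$ clock moves. Afterwards the driver is on the last track of the ramp or on its lid.

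*Stage $i$, for $2\le i\le r$: forward through $I_i$.* The track of the driver has slope at least $\sigma_1$, so the improving clock moves are exactly the forward ones. Register $i$ enters $I_i$ on an old track or on its lid, so it runs into its main roof. At each junction of this roof, the only forward track continues along the roof. The register thus follows the roof through at most $2K+1+3b_{i-1}$ junctions.

It then reaches the splits, where both branches are improving. It ends on one of the lowest $K$ shelves. The stage has at most $3K+1+3b_{i-1}\le7b_{i-1}$ clock moves, so the total is at most $b_i$.

*Stage $r+1$: turning around.* The driver runs into its roof in $I_{r+1}$. Consider a junction where the ramp or a line of the lid ends on the roof. Moving forward along the roof is not improving, as the roof has slopes at most $-\sigma_1$. Moving backward along the ramp or the lid is not improving, as these have slopes at least $\sigma_1$. Moving backward along the roof is improving.

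The driver therefore goes backward along the roof, through at most $3b_r+1$ such junctions. It leaves $I_{r+1}$ on the first track of the roof. The total number of clock moves is at most $b_{r+1}$.

*Stage $s$, for $r+2\le s\le2r$: backward through $I_i$, where $i=2r+2-s$.* The track of the driver has slope at most $-\sigma_1$, so the improving clock moves are exactly the backward ones. Register $i$ enters $I_i$ on some shelf $h\le K+3b_{s-1}$. It is forced through the splits $h,h-1,\dots,1$ and then to the lowest junction of its main roof.

At each of the $K$ lowest junctions of this roof there are two backward tracks, a landing line and the roof itself. The register takes one of the landing lines. The stage has at most $h+K\le7b_{s-1}$ clock moves, so the total is at most $b_s$.

**The end of the reset.** In the last clock move of stage $2r$, every passive register is on a track of its runway. The driver is on the first track of the roof of unit $c$, or on a return line of unit $c+1$. Both belong to the runway of unit $c+1$. All these tracks extend back to $y=0$ without a junction. The move therefore ends at $y=0$, in a state of the required form. This proves Lemma 13. ◀

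## 6 The Upper Bound in Even Dimensions

Fix an AUSO of a simple polytope of dimension $d=2k$, where $k\ge3$, and a starting vertex. A vertex is *special* if it is the starting vertex or its outdegree is not $k$. All other vertices are *ordinary*. Let $U$ be the set of special vertices.

Let $f(e)$ be the probability that Random-Edge uses the edge $e$. We call it the *flow* on $e$. At an ordinary vertex $v$, all $k$ outgoing edges have the same flow $q(v)$. It is the *average* of the flows on the $k$ incoming edges. The expected number of steps is

$$\sum_ef(e)\ \le\ |U|+kQ,\qquad\text{where}\quad Q=\sum_{v\notin U}q(v). \tag{1}$$

Our goal is to show that $Q=O(|U|)$.

Fix a topological order of the vertices. The *cut after $v$* is the set of edges $u\to u'$ with $u\le v<u'$. The walk uses at most one of these edges, so their total flow is at most $1$. For an ordinary vertex $v$ with $q(v)>0$, define two quantities:

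- $\delta(v)$ is the maximum of $|f(e)-q(v)|$ over the incoming edges $e$ of $v$;
- $w(v)$ is the number of edges in the cut after $v$ whose flow lies in $[q(v)/2,\,2q(v)]$.

Note that $w(v)\ge k$ and $q(v)w(v)\le2$. Sums involving $\delta$ range over the ordinary vertices with $q(v)>0$.

The first lemma says that the total amount of spreading is limited by the number of special vertices.

▶ **Lemma 15.** $\displaystyle\sum_v\frac{w(v)\,\delta(v)^2}{q(v)}\le18d^2|U|$.

**Proof.** Let $\phi(a,b)=ab/(a+b)$, with $\phi(0,0)=0$. For $a,b\ge0$ this function is symmetric, concave in each argument, and at most $\min\{a,b\}$. Define the *potential* of a cut $E$ as

$$\Psi(E)=\sum_{(e,e')\in E\times E}\phi\big(f(e),f(e')\big).$$

Sweep through the vertices in order. The cut is empty at the beginning and at the end. Passing a vertex replaces its incoming edges by its outgoing edges. The terms of $\Psi$ that involve a fixed edge sum to at most $2\sum_{e'\in E}f(e')\le2$. So a special vertex decreases $\Psi$ by at most $2d$.

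An ordinary vertex with $q(v)=0$ does not change $\Psi$. Consider an ordinary vertex $v$ with incoming flows $a_1,\dots,a_k$ and average $q=q(v)>0$. Put

$$D(b)=k\phi(q,b)-\sum_{j}\phi(a_j,b).$$

We have $D(0)=0$. For $b>0$, the identities $\phi(a,b)=b-b^2/(a+b)$ and $\sum_j(q-a_j)=0$ give

$$D(b)=\sum_j\frac{b^2(q-a_j)^2}{(a_j+b)(q+b)^2}\ \ge\ 0 .$$

If $q/2\le b\le2q$, then $b/(q+b)\ge1/3$ and $a_j+b\le(k+2)q\le dq$. In this case $D(b)\ge\delta(v)^2/(9dq)$.

Let $R$ be the set of edges that are in the cut both before and after $v$. Passing $v$ changes $\Psi$ by

$$2\sum_{e\in R}D(f(e))\ +\ \Big(k^2\phi(q,q)-\sum_{j,j'}\phi(a_j,a_{j'})\Big).$$

By concavity, $\sum_{j'}\phi(a_j,a_{j'})\le k\phi(a_j,q)$, so the term in parentheses is at least $kD(q)$. The change is thus at least the sum of $D(f(e))$ over the cut after $v$. This sum is at least $w(v)\delta(v)^2/(9dq)$.

The total increase at ordinary vertices is at most $2d|U|$, and the lemma follows. ◀

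It remains to show that a long walk causes much spreading. This is where we use the structure of the polytope and the assumption $k\ge3$.

▶ **Lemma 16.** *Every set $S$ of ordinary vertices is entered by at least $2^{-d}|S|^{2/3}$ edges.*

**Proof.** Number the facets and write each set $\Gamma(v)$, for $v\in S$, as an increasing $k$-tuple. By Lemma 5 this gives a set $W\subset\mathbb Z^k$ of $|S|$ points. The Loomis–Whitney inequality [11] states that $|W|^{k-1}\le\prod_{i=1}^k|\pi_i(W)|$, where $\pi_i$ deletes the $i$-th coordinate. Hence the sets $\Gamma(v)$ have at least $|S|^{(k-1)/k}\ge|S|^{2/3}$ distinct subsets $A$ of size $k-1$.

For each such $A$, the face $\bigcap A$ has dimension $k+1$ and contains a vertex of $S$. Starting at this vertex, follow edges of the face backward for as long as possible. We arrive at a vertex of outdegree at least $k+1$, which is not in $S$. So the face contains an edge that enters $S$. An edge lies on $d-1$ facets, and is therefore obtained for at most $2^d$ sets $A$. ◀

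We apply Lemma 16 to consecutive parts of a set. For a set $S$ of ordinary vertices, let $\partial S$ be the set of vertices of $S$ that have an in-neighbor outside $S$. For $v\in S$, let $w_S(v)$ be the number of edges in the cut after $v$ whose tail is in $S$.

▶ **Lemma 17.** *There is a constant $C$, depending only on $d$, such that every set $S$ of ordinary vertices satisfies*

$$|S|\le C\sum_{v\in\partial S}\sqrt{w_S(v)} .$$

**Proof.** Let $v_1<\dots<v_s$ be the vertices of $S$. Let $\nu_j$ be the number of edges from $\{v_1,\dots,v_j\}$ to $\{v_{j+1},\dots,v_s\}$, so that $\nu_0=\nu_s=0$. Let $\alpha_j$ and $\beta_j$ be the numbers of edges at $v_j$ that enter and leave $S$, respectively. As $v_j$ has equal indegree and outdegree, we can define

$$\omega_j=\nu_{j-1}+\alpha_j=\nu_j+\beta_j .$$

The second expression shows that $k\le\omega_j\le w_S(v_j)$. Telescoping gives $\sum_{j\ge i}\beta_j\ge\omega_i$ for every $i$.

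Partition $S$ greedily into consecutive blocks. A block that starts at $v_i$, with $h=\omega_i$, ends at the first $v_{i'}$ for which $\sum_{j=i}^{i'}(\alpha_j+\beta_j)\ge h/2$. Such an index exists by the last inequality.

Since $\omega_{j+1}\ge\omega_j-\beta_j$, all vertices of the block have $\omega_j\ge h/2$. So the sum of $(\alpha_j+\beta_j)\sqrt{\omega_j}$ over the block is at least $(h/2)^{3/2}$. On the other hand, the number of edges entering the block is at most

$$\nu_{i-1}+\sum_{j=i}^{i'}\alpha_j\le h+\frac h2+k\le3h .$$

By Lemma 16, the block has at most $(3\cdot2^dh)^{3/2}$ vertices. Summing over the blocks,

$$|S|\le(6\cdot2^d)^{3/2}\sum_j(\alpha_j+\beta_j)\sqrt{\omega_j}.$$

Finally, using $\nu_0=\nu_s=0$,

$$\sum_j\beta_j\sqrt{\omega_j}\ \le\ \sum_j\big(\omega_j^{3/2}-\nu_j^{3/2}\big)\ =\ \sum_j\big(\omega_j^{3/2}-\nu_{j-1}^{3/2}\big)\ \le\ \frac32\sum_j\alpha_j\sqrt{\omega_j}.$$

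The lemma follows, as $\alpha_j\le k$, and $\alpha_j=0$ unless $v_j\in\partial S$. ◀

**Proof of Theorem 3.** For $t>0$, let $S_t$ be the set of ordinary vertices $v$ with $t<q(v)\le2t$. An ordinary vertex $v$ belongs to $S_t$ exactly when $t\in[q(v)/2,\,q(v))$, and then $w_{S_t}(v)\le w(v)$. Let $\mu(v)$ be the measure of the set of $t$ for which $v\in\partial S_t$. Integrating Lemma 17 gives

$$\frac Q2=\int_0^\infty|S_t|\,dt\ \le\ C\sum_{v\notin U,\ q(v)>0}\mu(v)\sqrt{w(v)} .$$

At most $d|U|$ vertices have a special in-neighbor. Each of them contributes at most $q(v)w(v)/2\le1$ to the sum.

Suppose that $v\in\partial S_t$ has only ordinary in-neighbors. Then some incoming edge of $v$ has flow at most $t$ or larger than $2t$. So $t\ge q(v)-\delta(v)$ or $t<(q(v)+\delta(v))/2$. It follows that $\mu(v)\le\frac32\delta(v)$ for such a vertex. By the Cauchy–Schwarz inequality and Lemma 15,

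$$\sum_v\delta(v)\sqrt{w(v)}\ \le\ \sqrt Q\,\Big(\sum_v\frac{w(v)\delta(v)^2}{q(v)}\Big)^{1/2}\ \le\ \sqrt{18d^2\,Q\,|U|}.$$

Altogether $Q=O\big(|U|+\sqrt{Q|U|}\big)$, and hence $Q=O(|U|)$. By (1), the expected number of steps is $O(|U|)$.

The set $U$ consists of the starting vertex and the vertices whose outdegree is not $k$. There is at least one vertex of the latter kind, namely the sink, and by Lemma 5 there are $O(n^{k-1})$ of them. ◀

## 7 Concluding remarks and open problems

We showed that the worst-case expected number of steps of Random-Edge is $\Theta(n^{\lfloor(d-1)/2\rfloor})$ for every fixed $d\ge5$. In these dimensions, AUSOs are harder for Random-Edge than actual LPs by at most a constant factor. The formula also holds for $d=3$, by [7]. Our results do not cover $d=4$, where the proof of Lemma 16 gives only the exponent $1/2$.

We made no attempt to optimize the dependence of the constants on $d$, and our theorems say nothing when $n$ is comparable to $d$. It would be interesting to know how fast $d$ can grow with $n$ before the difference between odd and even dimensions disappears. In odd dimensions, it would also be interesting to know the largest fraction of the Upper Bound Theorem's vertex count that Random-Edge can visit as $n\to\infty$.
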